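\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}
\newcommand\K[1]{\mathsf{#1}}
\newcommand\Prop{\K{Prop}}
\newcommand\N{\K{N}}
\newcommand\s{\K{s}}
\newcommand\Ans{\K{Ans}}
\newcommand\wait{\K{wait}}
\newcommand\yes{\K{yes}}
\newcommand\no{\K{no}}
\newcommand\Wait{\K{Wait}}
\newcommand\No{\K{No}}
\newcommand\step{\K{step}}
\newcommand\scan{\K{scan}}
\newcommand\Safe{\K{Safe}}
\newcommand\Dom{\K{Dom}}
\newcommand\mk{\K{mk}}
\newcommand\run{\K{run}}
\newcommand\rec{\K{rec}}
\newcommand\ev{\K{ev}}
\newcommand\prf{\K{prf}}
\newcommand\race{\K{race}}
\newcommand\BB{\mathrm{BB}}
\newcommand\wh{\rightsquigarrow}
\newcommand\ceq{\coloneqq}
\newcommand\ov{\overline}

\begin{document}
\title{Translating Lean to Terminating Proof Checkers: a Busy Beaver Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Translating Lean to Terminating Proof Checkers}
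\institute{}
\maketitle

\begin{abstract}
Blanqui and Vaishnav translate Lean to Dedukti after eliminating three conversion rules. We show that the size overhead of such a translation has no computable bound if the target has a terminating checker and proves no false $\Pi_1$ statement. We give Lean theorems with proofs of length $O(n)$ whose proofs in every such target are, for large $n$, longer than the $n$-th Busy Beaver number. This is optimal up to a constant factor on $n$. Each of the three rules, as they state them, suffices on its own. With K-like reduction, the short proofs are checked by the reduction rules of Lean's kernel, given unbounded resources. If ZFC is consistent, the same construction gives every $\Pi_1$ theorem of ZFC, stated as the non-failure of a program, a Lean proof of linear length in a fixed context.
\end{abstract}

\section{Introduction}

Exporting a library from one proof assistant to another lets one reuse its theorems and check them independently. The usual requirements on the translation are that it loses no theorem (soundness) and creates none (conservativity). To run it on a large library, one also needs some control on the size of its output.

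In \cite{bv}, Blanqui and Vaishnav translate Lean to the logical framework Dedukti in two steps. The first one, due to Vaishnav \cite{lean4less}, removes three conversion rules by inserting casts and lands in a fragment called Lean$^-$. The second one encodes Lean$^-$ by rewrite rules. They point to the termination of the Dedukti theory as a way of getting conservativity, and leave scaling as future work. How small can the output of such a translation be, if one may change both steps and even look for entirely new proofs?

The undecidability of Lean's conversion \cite{carneiro} does not settle this question, for two reasons. First, a translator only has to prove the same statement, and the undecidable equations of \cite{carneiro} are stated under a refutable hypothesis, so they all have short proofs. Second, these equations rely on the transitivity of conversion, which Lean's kernel does not implement, while an exporter only has to handle what the kernel accepts.

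This paper answers the question for targets that have a terminating checker. Let $S_p$ be the $\Pi_1$ statement ``the program $p$ does not fail'', and $\BB$ the Busy Beaver function. We prove the following.
\begin{itemize}
\item There is a sequence of statements $S_{p_n}$ with Lean proofs of length $O(n)$ such that, in every system that has a terminating checker and proves no false $S_p$, all the proofs of $S_{p_n}$ are longer than $\BB(n)$ for large $n$ (Theorem \ref{th-lower}). This is optimal up to a constant factor on $n$ (Theorem \ref{th-tight}). If Lean is consistent, it applies to every terminating checker for Lean$^-$, and to every conservative encoding in a fixed Dedukti theory with decidable type checking (Corollary \ref{cor}).
\item Any one of the three eliminated rules gives the short proofs. With K-like reduction, they are checked by weak head reduction (Theorem \ref{th-short}).
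\item If $T$ is a consistent, recursively axiomatized theory that contains arithmetic and whose consistency is provable in Lean, then every $S_p$ provable in $T$ has a Lean proof of length $O(|p|)$ in a fixed context. This proof can be written down without knowing the proof in $T$ (Theorem \ref{th-pi1}).
\end{itemize}

These results are about the length of proof terms. Our examples take an enormous time to check, and we ignore the resource limits of implementations. The proofs have not been machine-checked. Those of two lemmas, which consist in writing down Lean$^-$ terms, are given after the references.

\subsection{Lean and Lean$^-$}

We use the presentation of Lean in \cite[Section 1]{bv}. It has an impredicative sort $\Prop$, inductive types with their recursors, and a builtin context that contains the equality $\K{Eq}$ and the axiom of propositional extensionality. Lean$^-$ is Lean without the following rules:
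\begin{itemize}
\item (PI): two proofs of the same proposition are convertible.
\item ($\eta$-unit): two elements of a unit-like type are convertible. As in \cite{bv}, an inductive type is unit-like if it has no index and a single constructor, all of whose fields are proofs.
\item ($\beta$-rec-K): the recursor of $\K{Eq}$, or of a similar proposition, reduces on any proof that has the type of the constructor.
\end{itemize}
The recursor of $\K{Eq}$ and propositional extensionality give two Lean$^-$ terms
\begin{align*}
\K{cast}&:\Pi A\,B\!:\!\Prop,\ \K{Eq}\,\Prop\,A\,B\to A\to B\\
\K{ext}&:\Pi A\,B\!:\!\Prop,\ A\to B\to\K{Eq}\,\Prop\,A\,B.
\end{align*}
Our only use of ($\beta$-rec-K) is to reduce $\K{cast}\,A\,A\,e\,x$ to $x$, where the two occurrences of $A$ are syntactically equal.

We put $\bot\ceq\Pi A\!:\!\Prop,A$ and $\top\ceq\Pi A\!:\!\Prop,A\to A$, and write $\K{I}:\top$ for the polymorphic identity. Terms and judgments are written as strings over a fixed finite alphabet, and $|\cdot|$ denotes length. We say that Lean is consistent if $\bot$ has no proof in the builtin context extended with inductive types and definitions.

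\subsection{Conversion by weak head reduction}

Lean's kernel compares terms by reducing their heads \cite{bv,lean4lean}. We write $\wh$ for weak head reduction. A step contracts a $\beta$-redex, unfolds a definition, reduces a recursor on a constructor, or applies ($\beta$-rec-K). Steps take place at the root or, recursively, in the function part of an application or the major premise of a recursor. When displaying reductions, we identify a defined constant with its body.

In every redex that we contract, the arguments have their declared types. Each step is therefore an instance of the corresponding typed equation, and we need no general subject reduction theorem for Lean.

\subsection{Programs and the Busy Beaver function}

A program is a binary word. We fix a usual universal Turing machine, computing a partial function $U$ from programs to $\mathbb{N}$ such that, for every partial computable $g$, there is a word $y$ with $U(yx)=g(x)$ for all $x$. We let $U$ be $0$ on the empty word. A program $p$ \emph{succeeds} if $U(p)=0$, and \emph{fails} if $U(p)$ is defined and non-zero. Every $\Pi_1$ sentence is equivalent to the non-failure of a program of proportional length, which looks for a counterexample and returns $1$ if it finds one.

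We use the following version of Rad\'o's function \cite{rado}:
$$\BB(n)=\max\{U(q)\mid |q|\le n,\ U(q)\text{ is defined}\}.$$
It eventually exceeds every computable function.

\section{Construction overview}

Suppose that $p$ succeeds and that we want to prove that it does not fail. Proof by reflection \cite{boutin} would run $p$ for a given number of steps, but this number has to be written in the proof. We avoid it by reasoning as follows.

Assume that $p$ fails. Then it halts, which gives a termination proof $h$, so its result can be defined by recursion on $h$. It remains to see that this result is convertible to ``success''. In Lean$^-$, the recursion is stuck because $h$ is a variable. With any of the three rules, it can be unfolded as many times as needed, and the proof term does not have to say how many.

Sections \ref{sec-search} and \ref{sec-fix} build these proofs. We then apply them to two kinds of programs. In Section \ref{sec-pi1}, the program succeeds when it finds a proof in $T$. In Section \ref{sec-lower}, it fails when it finds a short proof of its own non-failure in the target.

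\section{Lean context for unbounded search}\label{sec-search}

All the declarations of this section and the next one form a fixed Lean$^-$ context $\Gamma_0$, which extends the builtin context without adding any axiom.

Let $\N$ be the type of Peano numbers, with constructors $0$ and $\s$, and $\K{Word}$ the type of binary words. We write $\ov k$ and $\ov p$ for the constructor terms denoting a number $k$ and a word $p$. Let $\Ans$ be the inductive data type with three constant constructors $\wait$, $\yes$ and $\no$. Each group of equations below stands for one application of a recursor, and $f$ has type $\N\to\Ans$.
$$\begin{array}{l}
\Wait:\Ans\to\Prop,\quad\Wait\,\wait\equiv\top,\quad\Wait\,\yes\equiv\bot,\quad\Wait\,\no\equiv\bot\\[1mm]
\No:\Ans\to\Prop,\quad\No\,\wait\equiv\bot,\quad\No\,\yes\equiv\bot,\quad\No\,\no\equiv\top\\[1mm]
\step:\Pi v\!:\!\Ans,(\Wait\,v\to\Ans)\to\Ans\\
\quad\step\,\wait\,g\equiv g\,\K{I},\quad\step\,\yes\,g\equiv\yes,\quad\step\,\no\,g\equiv\no\\[1mm]
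\scan:(\N\to\Ans)\to\N\to\N\to\Ans\\
\quad\scan\,f\,0\,k\equiv\wait,\quad\scan\,f\,(\s\,n)\,k\equiv\step\,(f\,k)\,(\lambda\_,\scan\,f\,n\,(\s\,k))\\[1mm]
\Safe\,f\ceq\Pi n\!:\!\N,\No\,(\scan\,f\,n\,0)\to\bot
\end{array}$$
Thus $\scan\,f\,n\,k$ inspects $n$ values of $f$ from position $k$ on, and returns the first one that is not $\wait$, if any. The proposition $\Safe\,f$ says that the first such value of $f$ is not $\no$.

\begin{definition}[Streams]
A stream is a closed Lean$^-$ term $f:\N\to\Ans$ such that every $f\,\ov k$ reduces to a constructor by weak head steps that are typed equations of Lean$^-$. It answers $\yes$ at position $m$ if this constructor is $\yes$ for $k=m$ and $\wait$ for all $k<m$.
\end{definition}

Consider the function that maps $(p,k)$ to $\wait$ if the machine has not halted on $p$ after $k$ steps, and otherwise to $\yes$ or $\no$ according to whether $p$ succeeds or fails. It is primitive recursive, so it is defined by a simply typed term $\ev:\K{Word}\to\N\to\Ans$ built from recursors. In this fragment, which is G\"odel's system T, reduction preserves types and closed terms of a data type weak head reduce to constructor form \cite{tait}. Hence $\ev\,\ov p$ is a stream.

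\begin{definition}
For a program $p$, let $S_p$ be the proposition $\Safe\,(\ev\,\ov p)$.
\end{definition}

If $p$ fails after $m$ steps, then $\scan\,(\ev\,\ov p)\,\ov{m+1}\,0\equiv\no$, so that
\begin{equation}\label{eq-refute}
\Gamma_0\vdash(\lambda H\!:\!S_p,\,H\,\ov{m+1}\,\K{I}):S_p\to\bot\quad\text{in Lean$^-$.}
\end{equation}

To search without a bound, we declare an inductive family of propositions $\Dom:(\N\to\Ans)\to\N\to\Prop$, with one parameter, one index, and the constructor
$$\mk:\Pi f\,k,\ (\Wait\,(f\,k)\to\Dom\,f\,(\s\,k))\to\Dom\,f\,k.$$
This is an accessibility predicate. Every argument of $\mk$ other than the parameter is a proof or an index of the result, so $\rec_\Dom$ eliminates into all sorts \cite{carneiro}. We can therefore define:
$$\begin{array}{l}
\run:\Pi f\,k,\Dom\,f\,k\to\Ans\\
\quad\run\,f\,k\,(\mk\,f\,k\,g)\equiv\step\,(f\,k)\,(\lambda w,\run\,f\,(\s\,k)\,(g\,w))\\[1mm]
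\K{next}:\Pi f\,k,\Dom\,f\,k\to\Wait\,(f\,k)\to\Dom\,f\,(\s\,k)\\
\quad\K{next}\,f\,k\,(\mk\,f\,k\,g)\equiv g
\end{array}$$
Before giving a termination proof to $\run$, we will pass it through a function of type $P_f$, where:
$$\begin{array}{l}
P_f\ceq\Pi k\!:\!\N,\Dom\,f\,k\to\Dom\,f\,k\qquad\qquad\K{id}_f\ceq\lambda k\,h,h\ :\ P_f\\[1mm]
F_f\ceq\lambda u\,k\,h,\ \mk\,f\,k\,(\lambda w,u\,(\s\,k)\,(\K{next}\,f\,k\,h\,w))\ :\ P_f\to P_f
\end{array}$$

\begin{lemma}\label{lem-safe}
Without using any axiom, one can define in Lean$^-$ a term
$$\K{safe}:\Pi f,\Pi u\!:\!P_f,\ \bigl(\Pi h\!:\!\Dom\,f\,0,\ \No\,(\run\,f\,0\,(u\,0\,h))\to\bot\bigr)\to\Safe\,f.$$
\end{lemma}

The term is given after the references. It shows by induction on $n$ that, if a bounded search returns $\no$, then the unbounded search has a termination proof and returns $\no$ on every such proof.

All our short proofs have the form
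$$\pi(f,u)=\K{safe}\ f\ u\ (\lambda h\!:\!\Dom\,f\,0,\lambda x\!:\!\bot,x).$$
Since $\No\,\yes\wh^*\bot$, this term has type $\Safe\,f$ as soon as
\begin{equation}\label{eq-conv}
h:\Dom\,f\,0\ \vdash\ \run\,f\,0\,(u\,0\,h)\equiv\yes.
\end{equation}
This holds when $u$ exposes enough constructors.

\begin{definition}[Depth]
Every term of type $P_f$ has depth $0$. A term $u:P_f$ has depth $j+1$ if $u\wh^*F_f\,u'$ for some $u':P_f$ of depth $j$.
\end{definition}

\begin{lemma}\label{lem-run}
Let $f$ be a stream that answers $\yes$ at position $m$, let $u$ have depth $m+1$, and let $h:\Dom\,f\,0$. Then $\run\,f\,0\,(u\,0\,h)\wh^*\yes$. This reduction uses \emph{($\beta$-rec-K)} only where the reductions witnessing the depth of $u$ do.
\end{lemma}

\begin{proof}
We prove by downward induction on $k\le m$ that $\run\,f\,\ov k\,d\wh^*\yes$ whenever $d\wh^*u\,\ov k\,h$ for some $u$ of depth $m+1-k$ and some $h:\Dom\,f\,\ov k$.

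We have $u\wh^*F_f\,u'$ with $u'$ of depth $m-k$. Hence $d\wh^*\mk\,f\,\ov k\,g$, where $g=\lambda w,u'\,\ov{k+1}\,(\K{next}\,f\,\ov k\,h\,w)$, and
$$\run\,f\,\ov k\,d\ \wh^*\ \step\,(f\,\ov k)\,(\lambda w,\run\,f\,\ov{k+1}\,(g\,w)).$$
If $k=m$, then $f\,\ov k\wh^*\yes$ and the right-hand side reduces to $\yes$. If $k<m$, then $f\,\ov k\wh^*\wait$, so $\K{I}$ has type $\Wait\,(f\,\ov k)$ and the right-hand side reduces to $\run\,f\,\ov{k+1}\,(g\,\K{I})$. As $g\,\K{I}\wh u'\,\ov{k+1}\,(\K{next}\,f\,\ov k\,h\,\K{I})$, the induction hypothesis applies.\qed
\end{proof}

\section{Lean terms for unbounded unfolding}\label{sec-fix}

We now need a single term that has every depth, that is, a fixed point of $F_f$. Abel and Coquand \cite{abel} built a looping proof from $\K{cast}$ and $\K{ext}$. Inserting a function in their loop gives a fixed-point operator on every proposition that already has a proof. This is why we work with $P_f$: unlike $\Dom\,f\,0$, it has a proof whatever $f$ does.

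\begin{lemma}\label{lem-fix}
There is a Lean$^-$ term $\K{fix}:\Pi P\!:\!\Prop,P\to(P\to P)\to P$ such that, for all arguments $P,a,F$ of these types, there is $Y:P$ with $\K{fix}\,P\,a\,F\wh^*Y$ and $Y\wh^*F\,Y$.
\end{lemma}

\begin{proof}
Given $P$, $a$ and $F$, let:
$$\begin{array}{ll@{\qquad}l}
X&=\top\to P&:\Prop\\
x_0&=\lambda\_\!:\!\top,a&:X\\
\delta&=\lambda z\!:\!\top,F\,(z\,X\,x_0\,z)&:X\\
\omega&=\lambda A\!:\!\Prop,\lambda b\!:\!A,\K{cast}\,X\,A\,(\K{ext}\,X\,A\,x_0\,b)\,\delta&:\top\\
Y&=\omega\,X\,x_0\,\omega&:P
\end{array}$$
These typings use none of the three rules. Take $\K{fix}\ceq\lambda P\,a\,F,Y$. Then
$$Y\ \wh^*\ \K{cast}\,X\,X\,(\K{ext}\,X\,X\,x_0\,x_0)\,\delta\,\omega\ \wh^*\ \delta\,\omega\ \wh\ F\,Y,$$
where the middle reduction uses ($\beta$-rec-K).\qed
\end{proof}

\begin{theorem}\label{th-short}
Let $f$ be a stream that answers $\yes$ at some position, and put $\pi_K(f)=\pi(f,\K{fix}\,P_f\,\K{id}_f\,F_f)$ and $\pi_I(f)=\pi(f,\K{id}_f)$. Both terms have length $O(|f|)$. Moreover:
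\begin{enumerate}
\item $\pi_K(f):\Safe\,f$ in Lean$^-$ extended with \emph{($\beta$-rec-K)}, and the conversion \eqref{eq-conv} is obtained by weak head reduction of its left-hand side.
\item $\pi_I(f):\Safe\,f$ in Lean$^-$ extended with \emph{(PI)}, without using any axiom.
\item $\pi_I(f):\Safe\,f$ in Lean$^-$ extended with \emph{($\eta$-unit)} for types with proof fields, without using any axiom.
\end{enumerate}
In particular, if $p$ succeeds, then $S_p$ has a proof of length $O(|p|)$ in $\Gamma_0$ in each of these three systems.
\end{theorem}

\begin{proof}
Both terms are fixed terms with a fixed number of occurrences of $f$. Let $m$ be the position at which $f$ answers.

(1) The term $Y$ given by Lemma \ref{lem-fix} satisfies $Y\wh^*F_f\,Y$. By induction, it has every depth, and so has $\K{fix}\,P_f\,\K{id}_f\,F_f$. We conclude by Lemma \ref{lem-run}.

(2) Let $u=F_f(\dots(F_f\,\K{id}_f))$, with $m+1$ occurrences of $F_f$. It has depth $m+1$, so $\run\,f\,0\,(u\,0\,h)\equiv\yes$ in Lean$^-$ by Lemma \ref{lem-run}. The terms $\K{id}_f\,0\,h$ and $u\,0\,h$ are two proofs of $\Dom\,f\,0$. One use of (PI), followed by congruence and transitivity, gives \eqref{eq-conv}.

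(3) Declare the unit-like type $\K{Box}:\Prop\to\Prop$ with the constructor $\K{box}:\Pi P,P\to\K{Box}\,P$, and define $\K{unbox}$ by its recursor. For $a,b:P$, the rule ($\eta$-unit) gives
$a\equiv\K{unbox}\,P\,(\K{box}\,P\,a)\equiv\K{unbox}\,P\,(\K{box}\,P\,b)\equiv b$. So (PI) is derivable and (2) applies.\qed
\end{proof}

Lean$^-$ can follow the same proof if it is told how long to compute. Note that $m$ may be far too large to be described by any short term.

\begin{proposition}\label{prop-fuel}
If a stream $f$ answers $\yes$ at position $m$, then $\Safe\,f$ has a Lean$^-$ proof of length $O(|f|+\log(m+2))$.
\end{proposition}

\begin{proof}
Write $m+1$ as a closed term $t$ of length $O(\log(m+2))$, using $0$, $\s$ and a doubling function. Let $u_t=\rec_\N\,(\lambda\_,P_f)\,\K{id}_f\,(\lambda\_,F_f)\,t$. A closed term $t$ of system T with value $j+1$ reduces to $\s\,t'$ with $t'$ of value $j$, and then $u_t\wh^*F_f\,u_{t'}$. So $u_t$ has depth $m+1$ without ($\beta$-rec-K), and $\pi(f,u_t):\Safe\,f$ by Lemma \ref{lem-run}.\qed
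\end{proof}

\section{Lean proofs for $\Pi_1$ theorems}\label{sec-pi1}

Theorem \ref{th-short} does not apply directly to a program that looks for a counterexample to a true sentence, since this program never stops. Following Rosser \cite{rosser}, we make it race against a search for a proof.

Let $T$ be a recursively axiomatized first-order theory containing Peano arithmetic, possibly through an interpretation. Let $\sigma_p$ be its sentence ``$p$ does not fail''. Let $\prf:\K{Word}\to\N\to\Ans$ be a term of system T that returns $\yes$ on $(p,k)$ if an enumeration of the theorems of $T$ produces $\sigma_p$ within $k$ steps, and $\wait$ otherwise.

Peano arithmetic proves that $T$ proves every true $\Sigma_1$ sentence \cite{hajek}, and in particular that $T\vdash\neg\sigma_p$ if $p$ fails. Hence, if Lean proves that $T$ is consistent, it also has a proof
$$\K{ref}:\Pi p\,n,\ \No\,(\scan\,(\ev\,p)\,n\,0)\to\Pi k,\Wait\,(\prf\,p\,k).$$
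Lean proves the consistency of ZFC, and of ZFC with any fixed finite number of inaccessible cardinals \cite{werner,carneiro}.

Let $\race\,f\,g\ceq\lambda k,\step\,(g\,k)\,(\lambda\_,f\,k)$. The next lemma, proved after the references, says that a competitor that always waits does not disturb $f$.

\begin{lemma}\label{lem-keep}
One can define in Lean$^-$ a term $\K{keep}$ of type
$$\Pi f\,g,\ (\Pi k,\Wait\,(g\,k))\to\Pi n\,k,\ \No\,(\scan\,f\,n\,k)\to\No\,(\scan\,(\race\,f\,g)\,n\,k).$$
\end{lemma}

\begin{theorem}\label{th-pi1}
Assume that $T$ is consistent and that Lean proves it. There are an extension $\Gamma_T$ of $\Gamma_0$ without new axioms and terms $t_p$ of length $O(|p|)$, obtained by substituting $\ov p$ in a fixed term, such that
$$T\vdash\sigma_p\quad\text{implies}\quad\Gamma_T\vdash t_p:S_p\text{ in Lean.}$$
The conversion \eqref{eq-conv} needed by $t_p$ is obtained by weak head reduction.
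\end{theorem}

\begin{proof}
Let $\Gamma_T$ contain $\prf$, $\K{ref}$ and its dependencies, $\race$, $\K{keep}$, and
$$\begin{array}{l}
\K{transfer}:\Pi p,\ \Safe\,(\race\,(\ev\,p)\,(\prf\,p))\to\Safe\,(\ev\,p)\\
\quad\ceq\lambda p\,H\,n\,x,\ H\,n\,(\K{keep}\,(\ev\,p)\,(\prf\,p)\,(\K{ref}\,p\,n\,x)\,n\,0\,x).
\end{array}$$
Let $f_p=\race\,(\ev\,\ov p)\,(\prf\,\ov p)$ and $t_p=\K{transfer}\,\ov p\,\pi_K(f_p)$. The term $f_p$ is a stream: its value at $k$ is $\yes$ if that of $\prf\,\ov p$ is $\yes$, and is that of $\ev\,\ov p$ otherwise.

Assume that $T\vdash\sigma_p$. Then $f_p$ takes the value $\yes$ somewhere. Since $T$ is consistent and proves the true $\Sigma_1$ sentences, $p$ does not fail, so $f_p$ never takes the value $\no$. Therefore $f_p$ answers $\yes$ at some position, and Theorem \ref{th-short}(1) applies.\qed
\end{proof}

For instance, let $p$ look for a counterexample to Goldbach's conjecture. The term $t_p$ for ZFC can be written today. If ZFC is consistent and proves the conjecture, then $t_p$ is a Lean proof of $S_p$, and the whole search for the argument takes place during conversion.

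\section{Lower bound for the translation}\label{sec-lower}

We assume nothing about the way proofs are translated or represented. A certificate may use definitions, sharing, compression or reflection, and need not be related to the original proof.

\begin{definition}[Targets]
A goal is a pair $(\Gamma,A)$ of a Lean context and a type. We write $S_p$ for the goal $(\Gamma_0,S_p)$. A target is a semi-decidable relation ``$d$ is a certificate for $G$'' between strings $d$ and goals $G$. It is:
\begin{itemize}
\item terminating if one can decide, given $d$ and $p$, whether $d$ is a certificate for $S_p$;
\item reliable if $S_p$ has no certificate when $p$ fails;
\item exhaustive if every goal that is inhabited in Lean has a certificate.
\end{itemize}
\end{definition}

For instance, the proofs of $\sigma_p$ in any consistent extension of ZFC with a decidable set of axioms form a terminating and reliable target. A target may thus be logically much stronger than Lean.

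\begin{theorem}\label{th-lower}
There are succeeding programs $p_1,p_2,\dots$ with $|p_n|\le3n+O(1)$ such that, for every terminating and reliable target and all large enough $n$, every certificate for $S_{p_n}$ is longer than $\BB(n)$. On the other hand, $S_{p_n}$ has a proof of length $O(n)$ in each of the three systems of Theorem \ref{th-short}.
\end{theorem}

\begin{proof}
Let $C_1,C_2,\dots$ be an effective enumeration of the partial computable functions from pairs $(d,p)$ to $\{0,1\}$. Say that $i$ is good if $C_i$ is total and $C_i(d,p)=0$ whenever $p$ fails. A terminating and reliable target is decided on the goals $S_p$ by $C_i$ for some good $i$.

For a word $w$, let $\langle w\rangle=1^{|w|}0\,w$. Let $g$ be the partial computable function which, on an input of the form $x=\langle y\rangle\langle z\rangle q$:
\begin{enumerate}
\item computes $m=U(q)$ and the word $p=yx$;
\item computes $C_i(d,p)$ for all $d$ with $|d|\le m$ and all $i\le|z|$ such that the $i$-th bit of $z$ is $1$;
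\item returns $1$ if one of these values is $1$, and $0$ otherwise.
\end{enumerate}
Fix $y$ such that $U(yx)=g(x)$ for all $x$. Given $n$, choose $q$ with $|q|\le n$ and $U(q)=\BB(n)$. Let $z$ be the word of length $n$ whose $i$-th bit is $1$ iff $i$ is good, and let
$$p_n=y\,\langle y\rangle\,\langle z\rangle\,q.$$
Then $|p_n|\le3n+3|y|+2$ and $U(p_n)=g(\langle y\rangle\langle z\rangle q)$. In this computation, the word $p$ of the first step is $p_n$ itself. The computation halts, since $U(q)$ is defined and only total functions $C_i$ are called.

If it returned $1$, then $p_n$ would fail while $C_i(d,p_n)=1$ for some $d$ and some good $i$, which is impossible. So it returns $0$. This means that $p_n$ succeeds, and that $C_i(d,p_n)=0$ for all good $i\le n$ and all $d$ with $|d|\le\BB(n)$. The last claim follows from Theorem \ref{th-short}.\qed
\end{proof}

\begin{corollary}\label{cor}
Assume that Lean is consistent. In each of the following cases, for all large enough $n$, every proof of $S_{p_n}$ is longer than $\BB(n)$.
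\begin{enumerate}
\item The proofs are the terms, possibly with auxiliary definitions and inductive types, accepted by a terminating type checker that is sound for Lean$^-$, or for Lean.
\item The proofs of $S_p$ are the terms of type $A_p$ in a fixed Dedukti theory with decidable type checking, where $A_p$ is computable from $p$ and the encoding is conservative: if $A_p$ is inhabited, then $S_p$ is inhabited in Lean.
\end{enumerate}
\end{corollary}

\begin{proof}
Both targets are terminating. In both, a certificate for $S_p$ implies that $S_p$ is provable in Lean. By \eqref{eq-refute} and consistency, $p$ does not fail. So both are reliable.\qed
\end{proof}

By the first case, no terminating and sound checker accepts all the terms $\pi_K(\ev\,\ov{p_n})$. Such a checker is therefore incomplete not only for the ideal conversion, as recalled in \cite{bv}, but already for the reduction rules of the kernel.

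In the second case, type checking is decidable for a finite theory that is confluent, terminating and preserves typing \cite{saillard}. Since $\Gamma_0$ and $S_p$ are already in Lean$^-$, the translation of \cite{bv} maps them to a fixed theory and to types that are computable from $p$. We do not claim that this theory is conservative or has decidable type checking. The corollary says that no version of it with both properties allows a computable bound on the size of translated Lean proofs.

We finally show that the growth rate cannot be improved. The \emph{overhead} $\Phi(n)$ of an exhaustive target is the least $m$ such that, for every Lean judgment $\Gamma\vdash t:A$ of length at most $n$, the goal $(\Gamma,A)$ has a certificate of length at most $m$.

\begin{theorem}\label{th-tight}
There is a constant $a$ such that every terminating, reliable and exhaustive target satisfies, for all large enough $n$,
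$$\BB(\lfloor n/a\rfloor)<\Phi(n)\le\BB(an).$$
\end{theorem}

\begin{proof}
Take $a$ such that the judgment $\Gamma_0\vdash\pi_K(\ev\,\ov{p_m}):S_{p_m}$ has length at most $am$ for all $m\ge1$, and such that a letter of the alphabet can be coded on $a-1$ bits. The first inequality is Theorem \ref{th-lower} for $m=\lfloor n/a\rfloor$.

For the second one, let $g$ map the code of a goal to the length of the first certificate found for it in an enumeration of the target. Take $y$ with $U(yx)=g(x)$. If $x$ codes the goal of a Lean judgment of length at most $n$, then $g(x)$ is defined because the target is exhaustive, and $g(x)\le\BB(|y|+(a-1)n)$. This is at most $\BB(an)$ when $n\ge|y|$.\qed
\end{proof}

Both hypotheses of Theorem \ref{th-lower} are needed. The target that accepts everything is terminating. If Lean is consistent, then Lean itself is a reliable and exhaustive target with $\Phi(n)\le n$.

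\section{Related work}

In \cite{godel}, G\"odel observed that moving to a stronger system can shorten proofs by more than any computable function, and Ehrenfeucht and Mycielski \cite{em} gave a general form of this for the addition of an axiom. The program of Theorem \ref{th-lower} is a diagonalization of this classical kind. Here, the gain comes from a conversion rule that is eliminable \cite{lean4less}, and stronger axioms in the target do not compensate for it.

In \cite{wst}, Winterhalter, Sozeau and Tabareau translated derivations of extensional type theory to intensional type theory, and Vaishnav \cite{lean4less} adapted this approach to Lean. In extensional type theory, it is clear that terms may be much shorter than derivations, since equality reflection discards a proof of an arbitrary equation. Lean has no such rule. Theorem \ref{th-pi1} recovers its effect for the $\Pi_1$ theorems of $T$.

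In \cite{carneiro}, Carneiro proved that Lean's ideal conversion is undecidable, by using (PI) to unfold a variable accessibility proof; see also \cite{sprop}. Theorem \ref{th-short}(2) uses his unfolding. In \cite{accessible}, Felicissimo {\em et al.} study two variants of a theory with irrelevant accessibility proofs: a decidable one in which the unfolding is propositional, and one in which it is definitional.

In \cite{abel}, Abel and Coquand refuted normalization in the presence of K-like reduction and propositional extensionality, building on Girard's operator $J$ (see \cite{hm}). Lemma \ref{lem-fix} is a small modification of their term. In \cite{lean4lean}, Carneiro used their term to make the kernel's conversion test diverge outside of proofs.

The predicate $\Dom$ is the usual way of defining unbounded search in type theory, as in the module \texttt{ConstructiveEpsilon} of Rocq's standard library. The bounded unfolding of Proposition \ref{prop-fuel} is the trick known there as \texttt{Acc\_intro\_generator}.

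These works on Lean concern what is provable and whether checking terminates. To our knowledge, no lower bound was known on the size of exported Lean proofs, nor was it known that the $\Pi_1$ theorems of ZFC have Lean proofs of linear length. The new steps are to discharge the termination hypothesis from the assumption that the program fails, which yields closed arithmetical theorems, and to take the fixed point at the type $P_f$, which lets weak head reduction carry out the whole computation.

\section{Conclusion and future work}

For terminating and reliable targets that cover all of Lean, we determined the worst-case size of exported proofs: it is $\BB(\Theta(n))$. Hence a translation of Lean to Dedukti that covers what the kernel's rules accept cannot at once be conservative, use a fixed theory with decidable type checking, and have a computably bounded output, unless Lean is inconsistent. Our results do not rule out a good bound in terms of the time that Lean spends checking the proof, and Proposition \ref{prop-fuel} gives one for our examples.

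Two questions remain open. Our construction eliminates a recursive proposition into data, and we do not know whether the three rules can be removed with polynomial overhead when this is forbidden. It also only produces $\Pi_1$ theorems. We expect that the least witness of a $\Sigma_1$ theorem of Lean is computably bounded in the length of its proof, in which case Theorem \ref{th-pi1} would not extend to $\Sigma_1$ sentences.

\noindent{\bf Proof of Lemma \ref{lem-safe}:}
\begin{proof}
We define four auxiliary terms. Their typing only uses $\beta$-reduction, unfolding and the reduction of recursors on constructors. Recall that $x\,A:A$ if $x:\bot$ and $A:\Prop$.

\medskip\noindent{\bf(a)} A term
$$\begin{array}{l}
\K{mono}:\Pi v,\Pi g\,g'\!:\!\Wait\,v\to\Ans,\ (\Pi w,\No\,(g\,w)\to\No\,(g'\,w))\\
\qquad\qquad\to\No\,(\step\,v\,g)\to\No\,(\step\,v\,g'),
\end{array}$$
by cases on $v$. For $\wait$, the conclusion is $\No\,(g\,\K{I})\to\No\,(g'\,\K{I})$, and we take $\lambda g\,g'\,H,H\,\K{I}$. For $\yes$ and $\no$, it is $\No\,v\to\No\,v$, and we take $\lambda g\,g'\,H\,x,x$.

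\medskip\noindent{\bf(b)} A term
$$\K{peel}:\Pi v\,a\!:\!\Ans,\ \No\,(\step\,v\,(\lambda\_,a))\to\Wait\,v\to\No\,a,$$
by cases on $v$. For $\wait$, we take $\lambda a\,x\,w,x$. For $\yes$ and $\no$, we have $\Wait\,v\equiv\bot$, and we take $\lambda a\,x\,w,w\,(\No\,a)$.

\medskip\noindent{\bf(c)} Given $f$, a term $\K{dom}:\Pi n\,k,\No\,(\scan\,f\,n\,k)\to\Dom\,f\,k$, by recursion on $n$. In the first equation, $x$ has type $\No\,\wait\equiv\bot$.
$$\begin{array}{l}
\K{dom}\,0\,k\,x\equiv x\,(\Dom\,f\,k)\\
\K{dom}\,(\s\,n)\,k\,x\equiv\mk\,f\,k\,\bigl(\lambda w,\K{dom}\,n\,(\s\,k)\,(\K{peel}\,(f\,k)\,(\scan\,f\,n\,(\s\,k))\,x\,w)\bigr)
\end{array}$$

\noindent{\bf(d)} Given $f$, a term
$$\K{agree}:\Pi n\,k,\Pi h\!:\!\Dom\,f\,k,\ \No\,(\scan\,f\,n\,k)\to\No\,(\run\,f\,k\,h),$$
by recursion on $n$. We take $\K{agree}\,0\,k\,h\,x\equiv x\,(\No\,(\run\,f\,k\,h))$. For $\K{agree}\,(\s\,n)$, we apply $\rec_\Dom$ with the motive $\lambda k\,h,\No\,(\scan\,f\,(\s\,n)\,k)\to\No\,(\run\,f\,k\,h)$. When $h$ is $\mk\,f\,k\,g$, the motive is convertible to $\No\,(\step\,(f\,k)\,g_1)\to\No\,(\step\,(f\,k)\,g_2)$, where
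$$g_1=\lambda\_,\scan\,f\,n\,(\s\,k)\qquad\text{and}\qquad g_2=\lambda w,\run\,f\,(\s\,k)\,(g\,w).$$
This is the type of $\K{mono}\,(f\,k)\,g_1\,g_2\,(\lambda w,\K{agree}\,n\,(\s\,k)\,(g\,w))$.

\medskip Finally, we take
$$\K{safe}\ceq\lambda f\,u\,H\,n\,x,\ H\,(\K{dom}\,n\,0\,x)\,\bigl(\K{agree}\,n\,0\,(u\,0\,(\K{dom}\,n\,0\,x))\,x\bigr).$$
\qed
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem-keep}:}
\begin{proof}
We first define
$$\K{skip}:\Pi v,\Wait\,v\to\Pi Q\!:\!\Ans\to\Prop,\Pi a,\ Q\,a\to Q\,(\step\,v\,(\lambda\_,a))$$
by cases on $v$. For $\wait$, we take $\lambda w\,Q\,a\,x,x$. For $\yes$ and $\no$, the argument $w$ has type $\bot$ and proves the conclusion.

Now fix $f$, $g$ and $H:\Pi k,\Wait\,(g\,k)$, and proceed by recursion on $n$. For $0$, both sides are $\No\,\wait$ and we take the identity. For $\s\,n$, let $J$ be the induction hypothesis, let $x:\No\,(\scan\,f\,(\s\,n)\,k)$, and put
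$$r=\scan\,(\race\,f\,g)\,n\,(\s\,k),\qquad Q=\lambda a,\No\,(\step\,a\,(\lambda\_,r)).$$
The term
$$x'=\K{mono}\,(f\,k)\,(\lambda\_,\scan\,f\,n\,(\s\,k))\,(\lambda\_,r)\,(\lambda\_,J\,(\s\,k))\,x$$
has type $Q\,(f\,k)$. Hence $\K{skip}\,(g\,k)\,(H\,k)\,Q\,(f\,k)\,x'$ has type $Q\,(\race\,f\,g\,k)$, which is convertible to $\No\,(\scan\,(\race\,f\,g)\,(\s\,n)\,k)$.\qed
\end{proof}

\end{document}
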